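\documentclass[a4paper,11pt]{article}

\usepackage{fullpage}
\usepackage{times}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{enumitem}
\usepackage{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\be}{\mathbf{e}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\avg}{avg}

\allowdisplaybreaks

\title{\bf A Quantitative Characterization of Maximum Nash Welfare}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
For indivisible goods and additive utilities, maximum Nash welfare (MNW) is known to be the only rule with a continuous and strictly increasing welfare function that satisfies envy-freeness up to one good (EF1).
We prove a quantitative form of this characterization for all non-decreasing welfare functions; as in earlier work, we consider profiles in which all agents can receive positive utility.
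If $e^{-\eps}$ is the best approximation of EF1 that a welfarist rule offers under favorable tie-breaking, then $\eps$ is within absolute constant factors of an explicit distance from the rule to MNW.
We also show that an $n$-agent welfarist rule whose choices are all EF1 on $n+2$ goods can choose only MNW allocations, whereas $n+1$ goods do not suffice.
Finally, among strictly increasing welfare functions, the maximin share guarantee of MNW characterizes MNW up to tie-breaking if and only if $n\ge3$.
\end{abstract}

\section{Introduction}

Dividing indivisible goods among people with different preferences is a basic problem of fair division \citep{Moulin19}.
A common approach is to use a \emph{welfarist rule}, which maximizes a non-decreasing function of the agents' utilities.
Taking this function to be the product gives the \emph{maximum Nash welfare (MNW)} rule.
For additive utilities, \citet{CaragiannisKuMo19} proved that MNW satisfies \emph{envy-freeness up to one good (EF1)} and gives each of the $n$ agents at least a fraction $\mu_n:=2/(1+\sqrt{4n-3})$ of her maximin share.

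\citet{Suksompong23} proved a converse to the first guarantee for additively separable welfare functions, and \citet{CelineSuYu26} strengthened it to several restricted classes of profiles.
\citet{YuenSu23} dispensed with separability: a continuous and strictly increasing welfare function that guarantees EF1 must be an increasing transformation of the product.
Under the same assumptions, \citet{CelineSuTe26} recently replaced EF1 by envy-freeness or proportionality up to any fixed number $k$ of goods (EF$k$ or PROP$k$), even for identical goods.
The last two characterizations allow no multiplicative error in the fairness requirement, and their proofs use profiles with arbitrarily many goods.
Must a rule that is nearly EF1 be near MNW, and in what sense?
How many goods does it take to single out MNW?

This note answers both questions without assuming continuity.
Throughout, utilities are additive and, as in the characterizations above, we consider profiles in which all agents can simultaneously receive positive utility.
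\begin{itemize}
\item We define a distance $\delta(f)$ from a welfare function $f$ to the Nash product. If $e^{-\eps(f)}$ is the supremum of the EF1 approximation ratios that the rule can guarantee under favorable tie-breaking, then $\delta(f)/4\le\eps(f)\le6\delta(f)$ for every $f$ and every $n\ge 2$ (Theorem~\ref{thm:main}). The theorem of Yuen and Suksompong follows from the case $\eps(f)=0$.
\item If all choices of a welfarist rule are EF1 on profiles with $n+2$ goods, then the rule chooses only MNW allocations, for any number of goods (Theorem~\ref{thm:exact}). This fails for $n+1$ goods, and no finite number of goods suffices for EF2 or PROP1 (Proposition~\ref{prop:sharp}).
\item Under favorable tie-breaking, a welfarist rule that guarantees a constant approximation of PROP$k$ on identical goods also guarantees a constant approximation of EF1 on general profiles. For fixed $n$, the second ratio tends to $1$ with the first (Theorem~\ref{thm:prop}). This contains the theorem of Celine, Suksompong, and Teh.
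\item For $n\ge3$, a rule with a strictly increasing welfare function that matches the maximin share ratio $\mu_n$ chooses only MNW allocations. For $n=2$, this is false (Theorem~\ref{thm:mms}).
\end{itemize}

\section{Preliminaries}

A \emph{profile} specifies a set $N=\{1,\dots,n\}$ of $n\ge2$ agents, a set $G$ of $m$ goods, and an additive utility function $u_i:2^G\to\R_{\ge0}$ for each agent $i$.
An \emph{allocation} $A=(A_1,\dots,A_n)$ partitions $G$ among the agents; its \emph{utility vector} is $(u_1(A_1),\dots,u_n(A_n))$.
A profile is \emph{positive-admitting} if some utility vector has only positive entries, and \emph{identical-good} if each agent values all goods equally.
For $\alpha\in(0,1]$, an allocation $A$ is
\begin{itemize}
\item \emph{$\alpha$-EF$k$} if for all $i,j\in N$, some $B\subseteq A_j$ with $|B|\le k$ satisfies $u_i(A_i)\ge\alpha\, u_i(A_j\setminus B)$;
\item \emph{$\alpha$-PROP$k$} if for all $i\in N$, some $B\subseteq G\setminus A_i$ with $|B|\le k$ satisfies $u_i(A_i\cup B)\ge\alpha\, u_i(G)/n$;
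\item \emph{$\alpha$-MMS} if for all $i\in N$, the utility $u_i(A_i)$ is at least $\alpha$ times the \emph{maximin share} $\max_{P}\min_j u_i(P_j)$, where $P$ ranges over the partitions of $G$ into $n$ bundles.
\end{itemize}
We omit $\alpha$ when it equals $1$.
Write $\Pi(x):=x_1\cdots x_n$.
An \emph{MNW allocation} of a positive-admitting profile is one whose utility vector maximizes $\Pi$.
We use the theorems of \citet{CaragiannisKuMo19} that every such allocation is EF1 and $\mu_n$-MMS.

A \emph{welfare function} is any non-decreasing $f:[0,\infty)^n\to[-\infty,\infty)$.
When we call it continuous or strictly increasing (in each argument), we refer to its restriction to $(0,\infty)^n$.
The associated rule can choose any \emph{$f$-optimal} allocation, that is, any allocation whose utility vector maximizes $f$.
We say that $f$ \emph{ensures} a property if, in every positive-admitting profile, all $f$-optimal allocations have it.
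We say that $f$ \emph{permits} the property if, in every positive-admitting profile, at least one does.
Either term can be restricted to a class of profiles, as in ``on $m$ goods''.

Call $f$ \emph{weakly Nash} if $\Pi(y)>\Pi(x)$ implies $f(y)\ge f(x)$ for all $x,y\in[0,\infty)^n$, and \emph{strictly Nash} if it implies $f(y)>f(x)$.
Consider a positive-admitting profile.
If $f$ is weakly Nash, then an MNW allocation with the largest value of $f$ is $f$-optimal.
If $f$ is strictly Nash, then every $f$-optimal allocation is an MNW allocation, so the rule is MNW with some form of tie-breaking.

We often use logarithmic coordinates, writing $F(z):=f(e^{z_1},\dots,e^{z_n})$ for $z\in\R^n$.
Let $\be_i$ be the $i$th unit vector, $\one$ the all-ones vector, and $\avg(z)$ the average of the entries of $z$.
A pair $(a,b)\in\R^2$ is \emph{acceptable} if
\begin{equation}\label{eq:acceptable}
F(z+a\be_i-b\be_j)\ge F(z)\qquad\text{for all $z\in\R^n$ and all distinct $i,j\in N$.}
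\end{equation}
In words, a gain by a factor of $e^a$ for one agent always makes up for a loss by a factor of $e^b$ for another.
Sums of acceptable pairs are acceptable, and acceptability is preserved when $a$ increases or $b$ decreases.
Exchanging $i$ and $j$ shows that if $(a,b)$ is acceptable, then so is its \emph{reverse} $(-b,-a)$.

For $\delta>0$, we say that $f$ is \emph{$\delta$-Nash} if
\[
\bigl((1+\delta)t+\min\{\delta,\delta^2\},\ t\bigr)\quad\text{is acceptable for every } t\ge0 .
\]
For example, $x_1^{1+\delta}x_2\cdots x_n$ is $\delta$-Nash.
If $\delta\le1$, then so is every welfare function within $\delta^2/2$ of $\sum_i\ln x_i$ on $(0,\infty)^n$.
With $\inf\emptyset=\infty$, define
\[
\delta(f):=\inf\{\delta>0: f\text{ is $\delta$-Nash}\},\qquad
\eps(f):=\inf\{\eps>0: f\text{ permits $e^{-\eps}$-EF1}\}.
\]

\section{The Results}

\subsection{Approximate EF1}

We begin with two lemmas. The first explains why $\delta(f)$ measures the distance to MNW.

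\begin{lemma}\label{lem:basic}
Let $f$ be a welfare function.
\begin{enumerate}[label=(\roman*)]
\item If $\delta(f)<\infty$, then $f(x)\le f(y)$ whenever $\Pi(x)=0<\Pi(y)$.
\item The following are equivalent: $\delta(f)=0$; every pair $(a,b)$ with $a>b$ is acceptable; $f$ is weakly Nash.
\item If $f$ is weakly Nash and strictly increasing, then it is strictly Nash. If it is also continuous, then $f(x)=q(\Pi(x))$ on $(0,\infty)^n$ for a continuous and strictly increasing $q:(0,\infty)\to\R$.
\end{enumerate}
\end{lemma}

\begin{proof}
For (i), let $f$ be $\delta$-Nash and $x_i=0$.
For $j\ne i$, put $x'_j:=\max\{x_j,y_j\}$ and $t_j:=\ln(x'_j/y_j)$.
Define $x'_i>0$ by $\ln x'_i=\ln y_i-\sum_{j\ne i}\bigl((1+\delta)t_j+\min\{\delta,\delta^2\}\bigr)$.
Monotonicity gives $f(x)\le f(x')$, and $n-1$ applications of \eqref{eq:acceptable} give $f(x')\le f(y)$.

For (ii), suppose that $\delta(f)=0$.
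Then $(a,b)$ is acceptable whenever $a>b\ge0$.
The case $0\ge a>b$ follows by reversal, and the case $a\ge0\ge b$ by monotonicity.
Next, suppose that all pairs with $a>b$ are acceptable.
A vector $d\in\R^n$ with sum $s>0$ can be written as
\[
d=\sum_{j=2}^n\Bigl(\bigl(\tfrac{s}{n-1}-d_j\bigr)\be_1+d_j\be_j\Bigr),
\]
so $F(z+d)\ge F(z)$ for all $z$.
Together with (i), this shows that $f$ is weakly Nash.
Lastly, a weakly Nash function is $\delta$-Nash for every $\delta>0$ by definition.

For (iii), if $\Pi(y)>\Pi(x)$, then $f(x)\le f(cy)<f(y)$ for $c<1$ sufficiently close to $1$.
If $f$ is continuous and $\Pi(x)=\Pi(y)>0$, letting $c\downarrow1$ in $f(x)\le f(cy)$ and $f(y)\le f(cx)$ gives $f(x)=f(y)$.
We can then take $q(t):=f(t,1,\dots,1)$, which is finite because $q(t)>q(t/2)$.
\end{proof}

The second lemma adapts the test profiles of \citet{Suksompong23} and \citet{YuenSu23}.
From now on, let $t_k:=\ln(1+1/k)$.
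In our constructions, all unspecified values are zero, and a \emph{private} good of an agent is a good that only she values.

\begin{lemma}\label{lem:move}
Let $\alpha\in(0,1]$, let $k$ be a positive integer with $k-1<\alpha k$, and let $m\ge n+2k-1$.
If a welfare function $f$ permits $\alpha$-EF1 on $m$ goods, then $(a,t_k)$ is acceptable for every $a>\ln\bigl(1+\frac1{\alpha k}\bigr)$.
If $f$ ensures $\alpha$-EF1 on $m$ goods, then \eqref{eq:acceptable} is strict for these pairs.
\end{lemma}

\begin{proof}
Fix $x\in(0,\infty)^n$ and distinct $i,j$.
Choose $p>x_i/(\alpha k)$ so close to $x_i/(\alpha k)$ that $(k-1)p<x_i$ and $x_i+p\le e^ax_i$.
Create $2k$ \emph{common} goods, each worth $p$ to agent $i$ and $x_j/(k+1)$ to agent $j$.
Agent $i$ has a private good worth $x_i-(k-1)p$, and each agent $\ell\ne i,j$ has a private good worth $x_\ell$.
Add worthless goods until there are $m$ goods.
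Giving $k-1$ common goods to $i$, the other $k+1$ to $j$, and each private good to its agent produces the utility vector $x$.

Suppose that $j$ receives more than $k$ common goods.
Then $i$ has utility at most $x_i<\alpha kp$, while she values $j$'s bundle at $kp$ or more after the removal of any good.
This violates $\alpha$-EF1.
Similarly, if $i$ receives more than $k$ common goods, then $\alpha$-EF1 fails for $j$ because $k-1<\alpha k$.
Hence, the utility vector of every $\alpha$-EF1 allocation is at most the vector $y$ obtained from $x$ by replacing $(x_i,x_j)$ with $(e^ax_i,\frac{k}{k+1}x_j)$.
One such allocation is $f$-optimal, so $f(x)\le f(y)$.
If $f$ ensures $\alpha$-EF1, then the allocation producing $x$ is not $f$-optimal, so $f(x)<f(y)$.
\end{proof}

We can now state the main theorem.

\begin{theorem}\label{thm:main}
Fix $n\ge2$. Let $f$ be any welfare function, and let $\eps,\delta>0$.
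\begin{enumerate}[label=(\alph*)]
\item If $f$ permits $e^{-\eps}$-EF1, then $f$ is $4\eps$-Nash.
\item If $f$ is $\delta$-Nash, then $f$ permits $e^{-6\delta}$-EF1. If $f$ is also strictly increasing, then it ensures $e^{-6\delta}$-EF1.
\end{enumerate}
Consequently, $\delta(f)/4\le\eps(f)\le6\delta(f)$.
\end{theorem}

The constants do not depend on $n$, and $\eps$ and $\delta$ need not be small.
At one extreme, $f$ permits some constant approximation of EF1 exactly when $\delta(f)<\infty$.
At the other, if $f$ permits EF1, then $\delta(f)=0$, and Lemma~\ref{lem:basic} gives the characterization of \citet{YuenSu23}.\footnote{Without continuity, a strictly Nash function need not depend on the product alone. An example is the function equal to $\Pi(x)$ if $\Pi(x)<1$, to $1+x_1/(1+x_1)$ if $\Pi(x)=1$, and to $\Pi(x)+1$ if $\Pi(x)>1$.}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
To prove (a), fix $t\ge0$ and let $\alpha:=e^{-\eps}$.
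Suppose first that $\eps\ge1/4$.
Since $\ln(1+e^\eps)<\ln2+\eps$, Lemma~\ref{lem:move} with $k=1$ shows that $(\ln2+\eps,\ln2)$ is acceptable.
The sum of $\lceil t/\ln2\rceil$ copies of this pair has second entry at least $t$ and first entry at most
\[
\Bigl(\frac t{\ln2}+1\Bigr)(\ln2+\eps)\le(1+4\eps)t+4\eps .
\]
As $4\eps\ge1$, this shows that $f$ is $4\eps$-Nash.

Now suppose that $\eps<1/4$.
Let $\gamma:=e^\eps-1$, so that $\gamma\le1.15\eps<0.3$, and let $K:=\lceil1/\gamma\rceil\ge4$.
Note that $t_K\le1/K\le\gamma$.
Every positive integer $k\le K$ satisfies $k<1+1/\gamma$, which is equivalent to $k-1<\alpha k$.
Bernoulli's inequality gives $\ln(1+\frac{1+\gamma}k)<(1+\gamma)t_k$, so by Lemma~\ref{lem:move},
\begin{equation}\label{eq:steps}
\bigl((1+\gamma)t_k,\,t_k\bigr)\text{ is acceptable for }k=1,\dots,K.
\end{equation}

We claim that for every $L\ge t_K$, some sum $L'$ of numbers from $\{t_1,\dots,t_K\}$, with repetition allowed, satisfies $L\le L'\le L+7.1\gamma^2$.
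By subtracting copies of $t_K$, we may assume that $t_K\le L<2t_K$.
The case $L=t_K$ is immediate.
Otherwise, since $2t_K\le2t_4<t_1$, there is $k<K$ with $t_{k+1}<L\le t_k$.
Exponentiating $t_{k+1}<2t_K$ gives $\frac1{k+1}<\frac2K+\frac1{K^2}\le2.3\gamma$.
Therefore,
\[
t_k-L<t_k-t_{k+1}=\ln\Bigl(1+\frac1{k(k+2)}\Bigr)\le\frac{4}{3(k+1)^2}\le7.1\gamma^2,
\]
and $L':=t_k$ proves the claim.

Apply the claim to $L:=t+(1+\gamma)t_K$.
By \eqref{eq:steps}, both $((1+\gamma)L',L')$ and the reverse pair $(-t_K,-(1+\gamma)t_K)$ are acceptable.
Their sum has second entry at least $t$, and its first entry is
\begin{align*}
(1+\gamma)L'-t_K&\le(1+\gamma)t+(2\gamma+\gamma^2)t_K+7.1(1+\gamma)\gamma^2\\
&\le(1+\gamma)t+12\gamma^2\\
&\le(1+4\eps)t+(4\eps)^2.
\end{align*}
As $4\eps<1$, this establishes (a).

To prove (b), take a positive-admitting profile.
Among the $f$-optimal allocations, let $A$ have the largest product of utilities.
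This product is positive by Lemma~\ref{lem:basic}(i).
Suppose that $A$ is not $e^{-6\delta}$-EF1.
Then there are distinct agents $i,j$ with
\[
V:=u_i(A_j\setminus\{g^*\})>e^{6\delta}u_i(A_i),
\]
where $g^*$ is a good in $A_j$ that $i$ values most.
We will transfer goods from $j$ to $i$.
As in the EF1 proof of \citet{CaragiannisKuMo19}, we select them by the ratio of the two agents' values.
However, the transfer must be large enough to pay for the term $\min\{\delta,\delta^2\}$.

For $g\in A_j$, let $p(g):=\min\{u_i(g)/V,1\}$, and extend $p$ additively.
We have $p(A_j\setminus\{g^*\})=1$, and $g^*$ maximizes $p$, so $p(A_j\setminus\{g\})\ge1$ for every $g\in A_j$.
Put $\sigma:=\min\{\delta,1\}$ and $\theta:=\sigma/(1+\sigma)$.
Sort $A_j$ in non-decreasing order of $u_j(g)/p(g)$, placing the goods with $p(g)=0$ last.
Let $T$ be the shortest prefix with $p(T)\ge\theta$, and let $g$ be its last good.
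Then $p(T)<\theta+1$ and
\[
p(A_j\setminus T)=p(A_j\setminus\{g\})-p(T\setminus\{g\})>1-\theta=\frac1{1+\sigma}.
\]
Let $v:=(1+\sigma)p(T)$, so that $\sigma\le v\le3$, and let $t:=\ln(1+v)$.
The sorting gives $u_j(T)/p(T)\le u_j(A_j\setminus T)/p(A_j\setminus T)$.
Hence $u_j(T)\le v\,u_j(A_j\setminus T)$, that is,
\begin{equation}\label{eq:loss}
u_j(A_j\setminus T)\ge e^{-t}u_j(A_j).
\end{equation}
Moreover, $t\ge\ln(1+\sigma)\ge\sigma\ln2$, so $\min\{\delta,\delta^2\}=\delta\sigma\le1.5\,\delta t$.
Writing $b:=4^{2.5\delta}$, we obtain
\begin{align*}
e^{(1+\delta)t+\min\{\delta,\delta^2\}}&\le(1+v)^{1+2.5\delta}\\
&\le1+v\cdot\frac{4b-1}3\tag*{(by convexity in $v\in[0,3]$)}\\
&\le1+v\,b^{4/3}\tag*{(by Bernoulli's inequality)}\\
&\le1+e^{6\delta}p(T)\tag*{(since $b^{4/3}\le e^{5\delta}$ and $1+\sigma\le e^\delta$)}\\
&<\frac{u_i(A_i\cup T)}{u_i(A_i)}.\tag*{(since $u_i(T)\ge Vp(T)$)}
\end{align*}
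Combine this with \eqref{eq:loss}.
Since $f$ is $\delta$-Nash, moving $T$ from $j$ to $i$ does not decrease the welfare.
It also strictly increases the product of utilities, contradicting the choice of $A$.

If $f$ is strictly increasing, Lemma~\ref{lem:basic}(i) gives $f(x)\le f(y/2)<f(y)$ whenever $\Pi(x)=0<\Pi(y)$, so every $f$-optimal allocation has a positive product.
The last inequality in the display is strict, so the transfer now strictly increases the welfare.
Hence every $f$-optimal allocation is $e^{-6\delta}$-EF1.
\end{proof}

\subsection{The Number of Goods}

For exact EF1, it is enough to test the rule on a single, small number of goods.

\begin{theorem}\label{thm:exact}
Fix $n\ge2$ and $m\ge n+2$, and let $f$ be any welfare function.
\begin{enumerate}[label=(\alph*)]
\item $f$ permits EF1 on $m$ goods if and only if $f$ is weakly Nash.
\item $f$ ensures EF1 on $m$ goods if and only if $f$ is strictly Nash.
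\end{enumerate}
\end{theorem}

For strictly increasing $f$, all four statements are equivalent by Lemma~\ref{lem:basic}(iii).
The theorem also shows that, once $m\ge n+2$, letting the welfare function depend on $m$ does not yield an alternative to MNW.

\begin{proof}[Proof of Theorem~\ref{thm:exact}]
Both ``if'' directions hold because MNW allocations are EF1.
Assume that $f$ permits EF1 on $m$ goods, and let
\[
H:=\{t\in\R:(t+\eta,t-\eta)\text{ is acceptable for every }\eta>0\}.
\]
By addition and reversal, $H$ is a subgroup of $\R$, and by monotonicity it is closed.
Lemma~\ref{lem:move} with $\alpha=k=1$ gives $\ln2\in H$.

We next show that $\ln(3/2)\in H$.
Fix $x\in(0,\infty)^n$, distinct $i,j$, and $\eta>0$.
Create three common goods, each worth $e^\eta x_i/2$ to $i$ and $x_j/3$ to $j$.
Each agent $\ell\ne j$ has a private good worth $x_\ell$.
This makes $n+2$ goods; the remaining goods are worthless.
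The vector $x$ is attainable by giving all common goods to $j$.
In an EF1 allocation, $j$ cannot hold all three common goods because $x_i<e^\eta x_i$.
Nor can $i$, because $j$ would then have utility zero.
Thus, the utilities of $(i,j)$ are bounded above by one of
\[
\bigl(\tfrac32e^\eta x_i,\ \tfrac23x_j\bigr)\qquad\text{and}\qquad\bigl(2e^\eta x_i,\ \tfrac13x_j\bigr),
\]
and every other agent $\ell$ has utility at most $x_\ell$.
Since $(\ln2+\eta,\ln2)$ is acceptable, replacing the second pair by $(e^\eta x_i,\frac23e^\eta x_j)$ does not decrease $f$.
In either case, $f(x)$ is at most the value of $f$ after $(x_i,x_j)$ is replaced by $(\frac32e^\eta x_i,\frac23e^\eta x_j)$.
Hence $\ln(3/2)\in H$.

The ratio $\ln(3/2)/\ln2$ is irrational, so $H$ is dense and therefore equals $\R$.
Every pair $(a,b)$ with $a>b$ is thus acceptable, and Lemma~\ref{lem:basic}(ii) gives (a).

For (b), assume that $f$ ensures EF1 on $m$ goods, and let $\Pi(x)<\Pi(y)$.
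Choose a positive vector $x'\ge x$ with $\Pi(x')<\Pi(y)$.
The strict form of Lemma~\ref{lem:move}, with $\alpha=k=1$ and $a$ close to $\ln2$, gives a vector $x''$ with $f(x'')>f(x')$ and $\Pi(x'')<\Pi(y)$.
By (a), $f(x)\le f(x')<f(x'')\le f(y)$.
\end{proof}

To see that $n+2$ is the exact threshold, we perturb the logarithm periodically.
Given $\lambda>1$, let $\omega:=2\pi/\ln\lambda$, choose $c>0$ with $c(\omega+\omega^2)<1$, and define
\[
h(t):=\ln t+c\sin(\omega\ln t),\qquad h(0):=-\infty,\qquad f_{\lambda,c}(x):=\sum_{i\in N}h(x_i).
\]
Differentiation shows that $h$ is a strictly increasing and concave bijection from $(0,\infty)$ to $\R$.
It also satisfies $h(\lambda t)=h(t)+\ln\lambda$.

The function $f_{\lambda,c}$ is not weakly Nash.
Indeed, for small $\eta>0$, the vector $x=(\lambda^{1/4},\lambda^{1/4},1,\dots,1)$ has a larger welfare but a smaller product than $y=(\lambda^{1/2},1+\eta,1,\dots,1)$.
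This affects the choices of the rule.
If there are $n$ goods and each agent $i$ values good $i$ at $x_i$ and good $i+1$ (modulo $n$) at $y_i$, then $x$ and $y$ are the only positive utility vectors, and the rule chooses $x$.

\begin{proposition}\label{prop:sharp}
Fix $n\ge2$. The function $f_{2,c}$ ensures EF1 on profiles with at most $n+1$ goods.
Moreover, for each positive integer $m$ and all sufficiently small $c>0$, it ensures EF2 and PROP1 on profiles with at most $m$ goods.
\end{proposition}

\begin{proof}
In a positive-admitting profile, an $f_{2,c}$-optimal allocation $A$ gives everyone positive utility.
With at most $n+1$ goods, every bundle therefore has at most two goods.
If EF1 fails for $i$ toward $j$, then $A_j$ consists of two goods, each worth more than $u_i(A_i)$ to $i$.
Transfer to $i$ the one that $j$ values less.
This more than doubles $i$'s utility and leaves $j$ with at least half of hers.
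Since $h(2t)=h(t)+\ln2$, the welfare increases, a contradiction.

For the second statement, let $\alpha:=1-1/(nm)$.
The function $f_{2,c}$ is $\delta$-Nash whenever $4c\le\min\{\delta,\delta^2\}$, so by Theorem~\ref{thm:main}(b) it ensures $\alpha$-EF1 for small $c$.
Consider an $\alpha$-EF1 allocation $A$ of at most $m$ goods and an agent $i$.
Let $v$ be her largest value for a good outside $A_i$ (zero if there is none).
For $j\ne i$, let $R_j$ be her value for $A_j$ after her favorite good in it, if any, is removed.
Then $\alpha R_j\le u_i(A_i)$.
Removing her next favorite good leaves value at most $(1-1/m)R_j\le\alpha R_j$, which gives EF2.
Also, $R_j\le mv$ implies $R_j\le u_i(A_i)+v/n$.
Hence $u_i(G)\le u_i(A_i)+\sum_{j\ne i}(R_j+v)\le n(u_i(A_i)+v)$, which gives PROP1.
\end{proof}

\subsection{Proportionality and Maximin Shares}

We need one more lemma.
The idea of chaining many small steps, each justified by an identical-good profile, is due to \citet{CelineSuTe26}.
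Here the outcome of each step is known only up to a constant factor, and we must keep these errors from accumulating.

\begin{lemma}\label{lem:chain}
Let $\alpha\in(0,1]$.
Suppose that, on identical-good profiles, a welfare function $f$ permits $\alpha$-MMS, or permits $\alpha$-PROP$k$ for some $k=k(m)=o(m)$.
Then $F(z+d)\ge F(z)$ for all $z,d\in\R^n$ such that
\begin{equation}\label{eq:cone}
\alpha\avg(d)+(1-\alpha)\min_i d_i>\ln\bigl(n-(n-1)\alpha\bigr).
\end{equation}
\end{lemma}

\begin{proof}
Products, quotients, and exponentials of vectors are taken entrywise.
Choose $\beta\in(0,\alpha)$ such that \eqref{eq:cone} still holds with $\beta$ in place of $\alpha$.
Let $b:=n-(n-1)\beta$ and
\[
\Delta:=\{s\in\R^n:\avg(s)=1\text{ and }s\ge\beta\one\}.
\]
Every $s\in\Delta$ satisfies $s\le b\one$.

We first show that for positive vectors $x$ and $w$,
\begin{equation}\label{eq:onestep}
\avg(x/w)<1\quad\Longrightarrow\quad f(x)\le f(sw)\text{ for some }s\in\Delta.
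\end{equation}
Take $m$ goods, each worth $nw_i/m$ to agent $i$.
For large $m$, we have $\sum_i\lceil mx_i/(nw_i)\rceil\le m$, so some utility vector is at least $x$.
By hypothesis, some $f$-optimal allocation gives each agent at least $\alpha m/n-o(m)$ goods, which exceeds $\beta m/n$ for large $m$.
Its utility vector is $sw$ for some $s\in\Delta$, proving \eqref{eq:onestep}.

Let $d':=d-(\ln b)\one$ and $\kappa:=\beta\avg(d')+(1-\beta)\min_id'_i>0$.
For every $s\in\Delta$,
\[
\avg(sd')=\beta\avg(d')+\avg\bigl((s-\beta\one)d'\bigr)\ge\kappa .
\]
Hence $\avg(se^{-d'/L})\le1-\kappa/L+O(1/L^2)$ as $L\to\infty$, uniformly over $s\in\Delta$.
Fix a positive integer $L$ for which this average is less than $1$ for all $s\in\Delta$.
Let $w^r:=e^{z+rd'/L}$ for $r=0,\dots,L$.
Starting from $s^0:=\one$, repeated use of \eqref{eq:onestep} gives $s^1,\dots,s^L\in\Delta$ with $f(s^rw^r)\le f(s^{r+1}w^{r+1})$ for all $r<L$.
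Therefore, $F(z)\le f(s^Lw^L)\le f(bw^L)=F(z+d)$.
\end{proof}

\begin{theorem}\label{thm:prop}
Fix $n\ge2$ and $\alpha\in(0,1]$, and let $\xi:=n^2(1-\alpha)/\alpha$.
Suppose that, on identical-good profiles, a welfare function $f$ permits $\alpha$-MMS, or permits $\alpha$-PROP$k$ for some $k=o(m)$.
Then
\[
\delta(f)\le\max\{\xi,\sqrt\xi\}\qquad\text{and}\qquad\eps(f)\le6\max\{\xi,\sqrt\xi\}.
\]
\end{theorem}

For $\alpha=1$, the conclusion is that $f$ is weakly Nash.
Since EF$k$ implies PROP$k$, this and Lemma~\ref{lem:basic}(iii) recover the characterization of \citet{CelineSuTe26}.

\begin{proof}[Proof of Theorem~\ref{thm:prop}]
For $d=a\be_i-t\be_j$ with $a,t\ge0$, condition \eqref{eq:cone} reads
\[
a>\Bigl(1+\frac\xi n\Bigr)t+\frac n\alpha\ln\bigl(1+(n-1)(1-\alpha)\bigr).
\]
The right-hand side is at most $(1+\xi)t+\xi$.
Hence $f$ is $\delta$-Nash for every $\delta>\max\{\xi,\sqrt\xi\}$.
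The bound on $\eps(f)$ follows from Theorem~\ref{thm:main}.
\end{proof}

Although $\mu_n$ tends to $0$ as $n$ grows, the maximin share ratio $\mu_n$ forces much more than Theorem~\ref{thm:prop} when it is required on general profiles.

\begin{theorem}\label{thm:mms}
Fix $n\ge3$. A welfare function $f$ permits $\mu_n$-MMS if and only if it is weakly Nash.
In contrast, for $n=2$, there is a continuous and strictly increasing welfare function that ensures $\mu_2$-MMS and is not weakly Nash.
\end{theorem}

By Lemma~\ref{lem:basic}(iii), for $n\ge3$ a strictly increasing $f$ that permits $\mu_n$-MMS is strictly Nash.

\begin{proof}[Proof of Theorem~\ref{thm:mms}]
Write $\mu:=\mu_n$, and note that $1+(n-1)\mu=1/\mu$.
Let $n\ge3$.
The ``if'' direction holds because MNW allocations are $\mu$-MMS.
For the converse, assume that $f$ permits $\mu$-MMS, and put
\[
\tau_1:=\ln(1+\mu),\qquad\tau_2:=\ln(1+1/\mu),\qquad C:=\ln(2n/\mu),
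\]
so that $0<\tau_1<\tau_2\le C$.

The ratio $\tau_1/\tau_2$ is irrational.
To see this, let $\rho:=1/\mu\ge2$, which is a root of $X^2-X-(n-1)$.
Since $\tau_2=\ln(1+\rho)$ and $\tau_2-\tau_1=\ln\rho$, a rational ratio would give $(1+\rho)^a=\rho^b$ for some positive integers $a<b$.
If $\rho$ is rational, then it is an integer coprime to $1+\rho$, and the equation is impossible.
Otherwise, the conjugate root $1-\rho$ satisfies the same equation.
Taking absolute values gives $(\rho-2)^a=(\rho-1)^b$, whereas $(\rho-2)^a<(\rho-1)^a\le(\rho-1)^b$.

Fix $z^0\in\R^n$, and let $U$ be the closure of $\{z:F(z)\ge F(z^0)\}$.
By monotonicity, $U$ is closed under increasing coordinates, and
\begin{equation}\label{eq:interior}
F(z+\eta\one)\ge F(z^0)\qquad\text{for all }z\in U\text{ and }\eta>0.
\end{equation}
We will show that $U$ contains every $w$ with $\avg(w)\ge\avg(z^0)$.
Then \eqref{eq:interior} gives $F(w)\ge F(z^0)$ whenever $\avg(w)>\avg(z^0)$.
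Since $z^0$ is arbitrary, $f$ is weakly Nash by Lemma~\ref{lem:basic}(ii).

Suppose instead that $w\notin U$ and $\avg(w)\ge\avg(z^0)$.
Choose $R$ that exceeds all entries of $w$ and $z^0$ by at least $2nC$, and let $U_R:=\{z\in U:z\le R\one\}$.
This set is closed and contains $z^0$.
It is also bounded.
Otherwise, the vectors $d=w-z-\one$ with $z\in U_R$ would have entries bounded below and arbitrarily large averages.
For one of them, Lemma~\ref{lem:chain} and \eqref{eq:interior} would give $F(w)\ge F(z+\one)\ge F(z^0)$, contrary to $w\notin U$.
Let $\sigma\le\avg(z^0)$ be the minimum of $\avg$ on $U_R$, and let $Z$ be the nonempty compact set of minimizers.

\medskip
\noindent\emph{Claim. If $z\in Z$ and $z_i\le R-C$, then $z+\tau(\be_i-\be_j)\in Z$ for all $j\ne i$ and $\tau\in\{\tau_1,\tau_2\}$.}
\medskip

Suppose that the claim fails for some $z,i,j,\tau$.
The point $z+\tau(\be_i-\be_j)$ has average $\sigma$ and entries at most $R$, so it lies outside $U$.
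We perturb the profile with which \citet{CaragiannisKuMo19} showed that $\mu_n$ is tight for MNW.
Let $x:=e^z$.
Agent $i$ has a private good worth $x_i$.
For each $\ell\ne i$, there are two common goods:
\begin{itemize}
\item a \emph{light} good, worth $a_\ell x_i$ to $i$ and $r_\ell x_\ell$ to $\ell$;
\item a \emph{heavy} good, worth $bx_i$ to $i$ and $(1-r_\ell)x_\ell$ to $\ell$.
\end{itemize}
For a set $T$ of common goods, let $x(T)$ be the utility vector when $i$ receives $T$ and her private good, and each $\ell\ne i$ keeps what remains of her two goods.
In particular, $x(\emptyset)=x$.
Call $T$ \emph{wasteful} if $\Pi(x(T))<\Pi(x)$.

Initially, set $a_\ell=\mu$, $b=1/\mu$, and $r_\ell=\mu/(1+\mu)$.
Transferring only the light good of $\ell$ then multiplies $i$'s utility by $e^{\tau_1}$ and divides $\ell$'s by the same factor.
The heavy good has the same effect with $\tau_2$.
Every $T$ with $|T|\ge2$ is wasteful.
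This is clear if some agent loses both of her goods, and otherwise it follows from the inequality $1+\sum_\ell c_\ell<\prod_\ell(1+c_\ell)$ for two or more positive numbers $c_\ell$.
By assumption, one of $j$'s two goods, say $g$, satisfies $\ln x(\{g\})\notin U$.

Being wasteful and lying outside $U$ are open conditions on the parameters.
We make the following changes in order, each small enough to preserve all such conditions obtained before it.
\begin{enumerate}
\item Change $r_j$ in the direction that makes the singleton consisting of $j$'s other good wasteful.
\item Increase $a_j$ by a small $\zeta>0$, and decrease $a_\ell$ by $\zeta/n$ for each $\ell\ne i,j$. The light good of each such $\ell$ now forms a wasteful singleton.
\item Decrease $r_\ell$ for each $\ell\ne i,j$, so that her heavy good also forms a wasteful singleton.
\item Increase $b$.
\end{enumerate}
We also keep $1+\sum_{\ell\ne i}a_\ell+(n-1)b$, which initially equals $n/\mu$, below $e^C$.
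Thus $x(T)\le e^R\one$ for all $T$.

For each nonempty $T$, there is now a point $z^T\notin U$ with $x(T)\le e^{z^T}$.
For $T=\{g\}$, take $z^T:=\ln x(T)$.
Every other nonempty $T$ is wasteful.
Replacing any zero entries of $x(T)$ by sufficiently small positive numbers and taking logarithms gives a point $z^T\le R\one$ with average less than $\sigma$, and such a point is not in $U$.

Choose $\eta>0$ such that $z^T+\eta\one\notin U$ for all nonempty $T$, and multiply all values in the profile by $e^\eta$.
Since $b>1/\mu$ and $1+\sum_{\ell\ne i}a_\ell>1/\mu$, the maximin share of $i$ exceeds $e^\eta x_i/\mu$: she can put each heavy good in its own bundle and all other goods in the last bundle.
Every $\mu$-MMS allocation therefore gives her a nonempty set $T$ of common goods, and has welfare at most $F(z^T+\eta\one)<F(z^0)$.
However, the allocation corresponding to $T=\emptyset$ has welfare $F(z+\eta\one)\ge F(z^0)$ by \eqref{eq:interior}.
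This contradicts the assumption that $f$ permits $\mu$-MMS, and proves the claim.

\medskip
Next, we show that $Z$ contains the set
\[
Q:=\{z\in\R^n:\avg(z)=\sigma\text{ and }z\le(R-C)\one\}.
\]
Take any $z\in Z$ and an index $i$ with $z_i\le\sigma\le R-2nC$.
For each $j\ne i$, apply the claim $\lceil C/\tau_1\rceil$ times with $\tau=\tau_1$.
Coordinate $i$ increases by at most $2(n-1)C$ in total, so all applications are valid.
Every other coordinate decreases by at least $C$.
We thus reach a point of $Z\cap Q$.

Now let $z\in Z\cap Q$, and suppose that $z':=z+t(\be_i-\be_j)\in Q$ for some $t>0$ and $i\ne j$.
Let $t'\in[0,t]$ be an integer combination of $\tau_1$ and $\tau_2$, viewed as a finite collection of steps of size $\pm\tau_1$ or $\pm\tau_2$ in the direction $\be_i-\be_j$.
Starting from $z$, and as long as steps remain, take a positive step if the current partial sum is at most $t'$, and a negative step otherwise.
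A step of the required sign is available because all steps sum to $t'$.
Before a positive step, coordinate $i$ is at most $z'_i\le R-C$.
Before a negative step, coordinate $j$ is at most $z_j\le R-C$.
The claim thus applies to every step, so $z+t'(\be_i-\be_j)\in Z$.
Since $\tau_1/\tau_2$ is irrational, the possible values of $t'$ are dense in $[0,t]$.
As $Z$ is closed, $z'\in Z$.

Any point of $Q$ can be reached from any other by finitely many such two-coordinate transfers within $Q$: repeatedly transfer from a coordinate above its target to one below its target, until one of the two reaches its target.
Hence $Q\subseteq Z\subseteq U$.
But $w-(\avg(w)-\sigma)\one$ belongs to $Q$ and is at most $w$, so $w\in U$.
This contradiction completes the proof for $n\ge3$.

\medskip
Finally, let $n=2$.
Then $\phi:=1/\mu$ is the golden ratio, which satisfies $\phi^2=\phi+1$.
We show that $f_{\phi,c}$ ensures $\mu$-MMS.
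Let $A$ be an $f_{\phi,c}$-optimal allocation of a positive-admitting profile, with utilities $x_1,x_2>0$.
Suppose, without loss of generality, that $\mu$-MMS fails for agent $1$.
Then some partition $(P_1,P_2)$ of $G$ has $u_1(P_1),u_1(P_2)>\phi x_1$.
For $r\in\{1,2\}$, let $a_r:=u_1(A_1\setminus P_r)$ and $b_r:=u_2(A_2\setminus P_r)$, so that $a_1+a_2=x_1$ and $b_1+b_2=x_2$.
Giving $A_2\cap P_r$ to agent $1$ raises her utility above $\phi x_1+a_r$ and leaves agent $2$ with $b_r$.

Define $Y(t):=h^{-1}\bigl(h(x_1)+h(x_2)-h(t)\bigr)$ for $t>0$, where $h$ is the summand of $f_{\phi,c}$.
This function is strictly decreasing and convex, with $Y(\phi x_1)=x_2/\phi$ and $Y(\phi^2x_1)=x_2/\phi^2$.
The optimality of $A$ implies $b_r<Y(\phi x_1+a_r)$ for both $r$.
By convexity,
\[
x_2<Y(\phi x_1+a_1)+Y(\phi x_1+a_2)\le Y(\phi x_1)+Y(\phi x_1+x_1)=\frac{x_2}\phi+\frac{x_2}{\phi^2}=x_2,
\]
a contradiction.
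\end{proof}

\end{document}
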